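\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The phase transition for the probability of being a maximum under Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p_{k,n}$ be the probability that the first of $n$ iid random vectors in $\R^k$ is not weakly dominated by any of the others. When the coordinates are iid, $p_{k,n}$ is known to pass from $0$ to $1$ as $k$ crosses a multiple of $\log n$. We study coordinates which are joined by a Gaussian copula. For continuous marginals and every nonsingular correlation matrix, we show that the transition is sharp and that $|p_{k,n}-\Phi((\mu-\log n)/\sigma)|\le 12/\sigma$, and we determine the centre $\mu$ and the width $\sigma$ up to absolute constants. We then locate the transition to first order for every nondegenerate marginal $F$, when the Gaussian sequence is stationary and its spectral density is $|1-e^{i\lambda}|^\alpha$ times a positive continuous function. The critical dimension has order $(\log n/\log\log n)^{1/(1+\alpha)}$ if $-1<\alpha<0$, and order $\log n$ if $\alpha=0$. If $\alpha>0$, it is asymptotic to $(2/\alpha)\log n/\log\log n$ for continuous $F$, but a single atom of $F$ restores the order $\log n$.
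\end{abstract}

\section{Introduction}
Take $n$ independent copies of a random vector in $\R^k$, and call a copy a maximum if no other copy is at least as large in every coordinate. Write $p_{k,n}$ for the probability that a given copy is a maximum. For iid coordinates with distribution function $F$, Jacobovic and Zuk \cite{JZ} proved that $p_{k,n}$ passes from $0$ to $1$ when $\gamma_Fk$ crosses $\log n$, where $\gamma_F$ is an explicit constant. For continuous $F$, Hwang \cite{Hwang} had shown that the transition has the shape of the normal distribution function $\Phi$. These results tell how many criteria can be used before almost every alternative becomes Pareto optimal. They rest on independence of the criteria, which makes the logarithm of the chance of being dominated a sum of iid terms. In applications the criteria are usually correlated, and there is no such sum.

The present paper treats coordinates with a Gaussian copula, and it has two main results. The first is that, for continuous marginals, the transition is sharp for \emph{every} nonsingular correlation matrix, and has the normal shape as soon as its width is large. The error bound has an absolute constant, and neither stationarity nor decay of correlations is required. The second result locates the transition for a general nondegenerate $F$, when the coordinates are stationary and the spectral density behaves like a power at the origin and is positive and continuous elsewhere. One conclusion of \cite{JZ} is that $F$ affects the critical dimension only through a constant factor. This remains true under short and long memory, although long memory changes the order of the critical dimension. It is false under negative memory, where the order depends on whether $F$ has an atom.

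Dependent coordinates have been studied for fixed $k$; see \cite{Gnedin} for normal samples and \cite{FS} for general notions of dependence. For growing $k$, the works known to us assume independent coordinates. Besides \cite{JZ,Hwang}, they include the recent limit theorems \cite{IJ,BIJM} for the number of dominated points. In information theory, related quantities govern waiting times for approximate matches, and their linear growth is known under strong mixing assumptions \cite{DK}.

Our problem amounts to estimating the probability that a Gaussian sequence stays above a frozen random wall. For the flat wall this is the persistence probability. Its logarithmic order was found in \cite{DM,FFN}, the existence of its exponential rate was proved in \cite{FFM}, and sharp asymptotics under long memory appear in \cite{BDZ,FFMu}. Frozen walls were treated for the lattice free field by Bertacchi and Giacomin \cite{BG}, and the mechanism behind our long-memory result is the entropic repulsion of \cite{BDZ,BG}. Our variational formula is a conditional version of the rate function of Donsker and Varadhan \cite{DV}. Finally, the use of a second order Poincar\'e inequality \cite{Chatterjee} to obtain a normal transition profile from a convex cone is due to Goldstein, Nourdin and Peccati \cite{GNP}, who applied it to the squared distance from the cone. We apply it to the logarithm of the Gaussian measure of a randomly translated cone. The main point is a differential identity which gives a dimension-free lower bound on the variance.

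Section \ref{sec:model} describes the model and states the results. Section \ref{sec:F} compares continuous and Bernoulli marginals. The proofs occupy Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Model description and the main results}\label{sec:model}
We write $x\preceq y$ if $x_j\le y_j$ for all $j$, $|x|$ for the Euclidean norm, and $t_+=\max(t,0)$. Inequalities between symmetric matrices refer to their quadratic forms. The standard normal density is $\varphi$.

\subsection{Problem description}
Let $G=(G_j)$ be a jointly Gaussian sequence of standard normal variables. Assume throughout that the correlation matrix $\Sigma_k$ of $G^k=(G_1,\ldots,G_k)$ is nonsingular for every $k$. Let $F$ be a nondegenerate distribution function and put $\psi=F^{-1}\circ\Phi$. Let $X_1,X_2,\ldots$ be independent copies of the sequence $(\psi(G_j))_{j\ge1}$, and let $X_i^k$ consist of the first $k$ coordinates of $X_i$. The Pareto front and the probability of being a maximum are
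\[
\mathcal P_{k,n}=\{i\le n:\ X_i^k\not\preceq X_l^k\text{ for all }l\le n,\ l\ne i\},\qquad p_{k,n}=P(1\in\mathcal P_{k,n}).
\]
Define
\[
V_k=-\log P(X_1^k\preceq X_2^k\mid X_1),\qquad \mu_k=EV_k,\qquad \sigma_k^2=\Var V_k .
\]
The constant of \cite{JZ} is $\gamma_F=\mu_1\in(0,1]$. Two further quantities depend on $\Sigma_k$ only:
\[
\theta_k=-\log P(G^k\succeq0),\qquad
\delta_k=E\sup_{b\succeq0,\ b\ne0}\frac{(b\cdot G^k)_+^2}{b^T\Sigma_kb}.
\]
The second is the statistical dimension, in the sense of \cite{ALMT}, of the cone generated by $G_1,\ldots,G_k$. It satisfies $\frac12\le E(\max_{j\le k}G_j)_+^2\le\delta_k\le k$.

\subsection{Main results}
\begin{theorem}\label{thm:1}
Let $F$ be continuous and let $\Sigma_k$ be any nonsingular correlation matrix. Then, for every $n\ge1$,
\begin{equation}\label{eq:BE}
\left|p_{k,n}-\Phi\left(\frac{\mu_k-\log n}{\sigma_k}\right)\right|\le\frac{12}{\sigma_k}.
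\end{equation}
Moreover,
\begin{equation}\label{eq:sizes}
\theta_k\le\mu_k\le\min\left(2\theta_k,\ \theta_k+\frac k2\right),\qquad
\frac{\delta_k}2\le\sigma_k^2\le\min(4\delta_k,\ 2\mu_k).
\end{equation}
\end{theorem}

The right side of \eqref{eq:BE} tends to zero exactly when $\delta_k\to\infty$. In particular, it does so whenever $\sup_jG_j=\infty$ a.s. Sharpness of the transition does not need even this condition: for continuous $F$, the almost sure theorem of \cite{JZ} holds for every $G$ as above, with $\mu_k$ in place of $\gamma_Fk$.

\begin{corollary}\label{cor:as}
Let $F$ be continuous and let $(k_n)$ be any sequence of positive integers.
\begin{description}
\item[(a)] If $\liminf_n\mu_{k_n}/\log n>1$, then a.s.\ $1\in\mathcal P_{k_n,n}$ for all large $n$.
\item[(b)] If $\limsup_n\mu_{k_n}/\log n<1$, then a.s.\ $1\notin\mathcal P_{k_n,n}$ for all large $n$.
\end{description}
\end{corollary}

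We now allow a general $F$ and take $G=(G_j)_{j\in\mathbb Z}$ stationary, with
\begin{equation}\label{eq:spec}
EG_0G_j=\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)\frac{d\lambda}{2\pi},\qquad f(\lambda)=|1-e^{i\lambda}|^{\alpha}g(\lambda),
\end{equation}
where $\alpha>-1$ and $g$ is even, positive and continuous on $[-\pi,\pi]$. This class contains the invertible ARMA sequences ($\alpha=0$), their fractionally integrated versions of order $d<1/2$ ($\alpha=-2d$), and fractional Gaussian noise with Hurst index $H$ ($\alpha=1-2H$).

The distribution $F$ enters through the nondecreasing functions
\[
w(x)=\inf\{y:\psi(y)\ge\psi(x)\}\in[-\infty,x],
\]
\[
m(R)=\sup\{w(t)+s:\ t,s\ge0,\ t^2+s^2\le R^2\}.
\]
Since $w(t)\le t$ and $w(t)$ is finite for large $t$, there is $C_F\ge0$ such that
\begin{equation}\label{eq:mR}
R-C_F\le m(R)\le\sqrt2R\qquad\text{for all large }R.
\end{equation}
With $B$ and $\Gamma$ denoting the Beta and Gamma functions, put
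\[
\kappa=\frac{B(1+\alpha/2,\,1+\alpha/2)}{g(0)\,\Gamma(1+\alpha)}.
\]

\begin{theorem}\label{thm:2}
Assume \eqref{eq:spec} and let $F$ be nondegenerate. Then $V_k/a_k\to1$ in $L^1$, where the positive numbers $a_k$ are given for large $k$ as follows.
\begin{description}
\item[(i)] If $\alpha<0$, then $a_k=\frac12\kappa k^{1+\alpha}\,m\big(\sqrt{2|\alpha|\log k}\big)^2$.
\item[(ii)] If $\alpha=0$, or if $\alpha>0$ and $F$ has an atom, then $a_k=\gamma k$, where $\gamma\in(0,\infty)$ is given by \eqref{eq:gamma} below.
\item[(iii)] If $\alpha>0$ and $F$ is continuous, then $a_k=\frac\alpha2k\log k$. In this case both $\mu_k$ and $\theta_k$ equal $a_k+O(k)$.
\end{description}
Consequently, for every sequence $(k_n)$ of positive integers,
\begin{equation}\label{eq:trans}
\liminf_{n\to\infty}\frac{a_{k_n}}{\log n}>1\ \Rightarrow\ p_{k_n,n}\to1,\qquad
\limsup_{n\to\infty}\frac{a_{k_n}}{\log n}<1\ \Rightarrow\ p_{k_n,n}\to0 .
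\end{equation}
\end{theorem}

\begin{remark}
For continuous $F$, Corollary \ref{cor:as} turns \eqref{eq:trans} into an almost sure statement, and Theorem \ref{thm:1} gives the profile of the transition. Neither is claimed when $F$ has atoms.
\end{remark}

\subsection{The factor $\gamma$}
Let $\alpha\ge0$. Call a sequence $Y=(Y_j)_{j\in\mathbb Z}$, defined together with $G$ on some probability space, \emph{admissible} if $(G,Y)$ is stationary, $EY_0^2<\infty$ and $Y_0\ge w(G_0)$ a.s. Let $\rho_Y$ be the measure on the circle with $EY_0Y_j=\int e^{ij\lambda}d\rho_Y$. Define the energy and the conditional differential entropy rate by
\[
\mathcal E(Y)=\int\frac{d\rho_Y}{f},\qquad
\bar h(Y)=\lim_{l\to\infty}\frac{h(Y^l\mid G)}l=\inf_{l\ge1}\frac{h(Y^l\mid G)}l,
\]
where $Y^l=(Y_1,\ldots,Y_l)$. Then
\begin{equation}\label{eq:gamma}
\gamma=\inf_{Y\text{ admissible}}I(Y),\qquad
I(Y)=\frac12\mathcal E(Y)+\frac12\int_{-\pi}^\pi\log(2\pi f)\frac{d\lambda}{2\pi}-\bar h(Y).
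\end{equation}
The proof also gives $\gamma_F/\max f\le\gamma\le\gamma_F/\min f$. In particular, $\gamma=\gamma_F$ for independent coordinates.

\section{The effect of the distribution $F$}\label{sec:F}

\subsection{Continuous distribution}
If $\Sigma_k$ is the identity, then $\mu_k=\sigma_k^2=k$, and \eqref{eq:BE} recovers the normal profile in \cite{Hwang}. For a general $G$ satisfying \eqref{eq:spec}, we have $w(x)=x$ and $m(R)=\sqrt2R$. Solving $a_k=\log n$ gives the critical dimension
\[
k_n^*\sim\begin{cases}
\left(\dfrac{1+\alpha}{2|\alpha|\kappa}\cdot\dfrac{\log n}{\log\log n}\right)^{1/(1+\alpha)},&\alpha<0,\\[3mm]
\gamma^{-1}\log n,&\alpha=0,\\[1mm]
\dfrac2\alpha\cdot\dfrac{\log n}{\log\log n},&\alpha>0.
\end{cases}
\]

\begin{remark}
Both constants in $\theta_k\le\mu_k\le2\theta_k$ are optimal. For $\alpha>0$, Theorem \ref{thm:2}(iii) gives $\mu_k/\theta_k\to1$. (It also supplies the leading constant of $\theta_k$, whose order $k\log k$ is known from \cite{FFN}.) For $\alpha<0$, the upper bound of Section \ref{sec:long} with $w$ replaced by $0$ gives $\theta_k\le(1+o(1))|\alpha|\kappa k^{1+\alpha}\log k$, and hence $\mu_k/\theta_k\to2$.
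\end{remark}

\subsection{Bernoulli distribution}
Here $w$ is bounded above, so $m(R)\sim R$. For $\alpha<0$, the critical dimension is therefore asymptotically $2^{1/(1+\alpha)}$ times that of the continuous case, whatever the success probability. For $\alpha>0$ the two cases have different orders.

The latter effect can be seen by hand. Let $G_j=(Z_{j+1}-Z_j)/\sqrt2$ with iid standard normal $Z_j$, so that $\alpha=2$. Then $\theta_k=\log((k+1)!)$, and \eqref{eq:sizes} gives $\mu_k\sim k\log k$ for continuous $F$. With Bernoulli$(1/2)$ marginals, a vector records the ascents of $Z_1,\ldots,Z_{k+1}$, and $V_k$ is the sum of $\log(l!)$ over the lengths $l$ of the maximal increasing runs. Runs of length at least $l$ have frequency $1/l!-1/(l+1)!$. Thus
\[
\gamma=\sum_{l\ge2}\frac{l\log l}{(l+1)!}\approx0.428 .
\]

\begin{remark}
Continuity cannot be dropped from Theorem \ref{thm:1}. Let $k=2l$, let $0=t_1<\cdots<t_l=\pi/2$ be equally spaced, and put $G_j=-G_{l+j}=Z_1\cos t_j+Z_2\sin t_j$. With Bernoulli$(1/2)$ marginals, domination means equality. Two values of the vector have probability $1/4$ each, and the others have probability $1/(4l-4)$ each. Hence $p_{k,n}\to1/2$ whenever $n\to\infty$ and $n=o(k)$. A sufficiently small independent perturbation makes $\Sigma_k$ nonsingular without changing this conclusion.
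\end{remark}

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof1}
Let $T_n$ be the maximum of $n-1$ independent standard exponential variables, independent of $V_k$, with $T_1=0$. For every $F$,
\begin{equation}\label{eq:T}
p_{k,n}=E(1-e^{-V_k})^{n-1}=P(T_n\le V_k).
\end{equation}
Since $0\le ET_n-\log n\le0.58$ and $\Var T_n\le\pi^2/6$, we have
\begin{equation}\label{eq:Tn}
E|T_n-\log n|\le 3/2.
\end{equation}
So the task is to understand the law of $V_k$. Let $Z$ be a standard Gaussian vector in $\R^k$, with density $\varphi_k$.

\begin{lemma}\label{lem:v}
Let $D\subset\R^k$ be a Borel set of positive measure, and let $v(x)=-\log P(Z\in x+D)$. Then $v$ is smooth, $\nabla^2v\le I$ and $|\nabla v|^2\le2v$. In particular, $\sqrt v$ is $2^{-1/2}$-Lipschitz.

If $D=K$ is a closed convex cone, with dual cone $K^*=\{y:y\cdot z\ge0\text{ for all }z\in K\}$, then also $\nabla^2v\ge0$, $\nabla v(x)\in(x+K)\cap K^*$, and
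\begin{equation}\label{eq:pde}
\Delta v(x)=|\nabla v(x)|^2-x\cdot\nabla v(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ have the law of $Z$ conditioned on $Z\in x+D$. Differentiating $e^{-v(x)}=\int_D\varphi_k(x+z)dz$ gives
\[
\nabla v(x)=EY,\qquad\nabla^2v(x)=I-\Cov(Y)\le I .
\]
By Taylor's formula, $0\le v(x-\nabla v(x))\le v(x)-|\nabla v(x)|^2/2$.

Now let $D=K$. The function $v$ is convex, because a marginal of a log-concave function is log-concave \cite{Prekopa}. Convexity of $K$ gives $EY\in x+K$. For $z\in K$ we have $x+z+K\subset x+K$, so $v$ is nondecreasing in the direction $z$, and $\nabla v\in K^*$. Finally, $\int_Kt^k\varphi_k(x+tz)dz$ does not depend on $t>0$. Its derivative at $t=1$ yields
\[
k=E[Y\cdot(Y-x)]=\tr\Cov(Y)+|\nabla v(x)|^2-x\cdot\nabla v(x),
\]
which is \eqref{eq:pde}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:1} (continuation)}
Since $F$ is continuous, $\psi$ is strictly increasing. Write $G^k=\Sigma_k^{1/2}Z$ and $K=\{z:\Sigma_k^{1/2}z\succeq0\}$. Then $V_k=v(Z)$ and $\theta_k=v(0)$. The Hessian of $v$ is bounded, so Gaussian integration by parts applies. Together with \eqref{eq:pde}, it gives
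\begin{equation}\label{eq:key}
(1+t)\,E\Delta v(\sqrt tZ)=E|\nabla v(\sqrt tZ)|^2,\qquad t\ge0 .
\end{equation}

\emph{The mean.} The function $u(t)=Ev(\sqrt tZ)$ satisfies $u(0)=\theta_k$, $u(1)=\mu_k$ and $u'(t)=\frac12E\Delta v(\sqrt tZ)\in[0,k/2]$. By \eqref{eq:key} and $|\nabla v|^2\le2v$, also $u'(t)\le u(t)/(1+t)$. Integrating these inequalities proves the first part of \eqref{eq:sizes}.

\emph{The variance.} Put $M=E|\nabla v(Z)|^2$, so that $E\Delta v(Z)=M/2$ by \eqref{eq:key}. Apply the Gaussian Poincar\'e inequality to each partial derivative of $v$, and use $0\le\nabla^2v\le I$:
\[
M-|E\nabla v(Z)|^2\le E\tr\big[(\nabla^2v(Z))^2\big]\le E\Delta v(Z)=M/2 .
\]
Bessel's inequality gives $\sigma_k^2\ge|E[Zv(Z)]|^2=|E\nabla v(Z)|^2$. With the Poincar\'e inequality for $v$ itself, we obtain
\begin{equation}\label{eq:M}
M/2\le\sigma_k^2\le M\le2\mu_k .
\end{equation}
Let $N(x)=\sup\{x\cdot y:y\in K^*,\ |y|\le1\}$. Since $K^*=\Sigma_k^{1/2}[0,\infty)^k$, we have $EN(Z)^2=\delta_k$. From $\nabla v(x)\in x+K$ we get $|\nabla v(x)|\ge N(x)$, and so $M\ge\delta_k$. From $\nabla v(x)\in K^*$ we get
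\[
M/2=E[Z\cdot\nabla v(Z)]\le E\big[N(Z)|\nabla v(Z)|\big]\le\sqrt{\delta_kM},
\]
and so $M\le4\delta_k$. This proves the second part of \eqref{eq:sizes}.

\emph{The profile.} Chatterjee's inequality \cite[Theorem 2.2]{Chatterjee} states that, for a $C^2$ function $v$ with $Ev(Z)^4<\infty$, the total variation distance between $v(Z)$ and a normal variable with the same mean and variance is at most
\[
\frac{2\sqrt5}{\Var v(Z)}\big(E|\nabla v(Z)|^4\big)^{1/4}\big(E\|\nabla^2v(Z)\|_{\rm op}^4\big)^{1/4}.
\]
In our case the last factor is at most $1$. The Poincar\'e inequality gives $\Var(|\nabla v(Z)|^2)\le4M$. As $M\ge\delta_k\ge1/2$, it follows from \eqref{eq:M} that
\[
E|\nabla v(Z)|^4\le M^2+4M\le9M^2\le36\sigma_k^4 .
\]
The distance is thus at most $2\sqrt{30}/\sigma_k<11/\sigma_k$. By \eqref{eq:T}, $p_{k,n}$ is within $11/\sigma_k$ of $E\Phi((\mu_k-T_n)/\sigma_k)$. By \eqref{eq:Tn}, replacing $T_n$ by $\log n$ costs less than $1/\sigma_k$. This proves \eqref{eq:BE}. \qed

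\subsubsection*{Proof of Corollary \ref{cor:as}}
By Lemma \ref{lem:v}, $\Var\sqrt{V_k}\le1/2$, and Gaussian concentration gives
\begin{equation}\label{eq:conc}
P\big(|\sqrt{V_k}-\sqrt{\mu_k}|\ge1+t\big)\le2e^{-t^2},\qquad t\ge0 .
\end{equation}
The event $\{1\in\mathcal P_{k,n}\}$ increases with $k$ and decreases with $n$. Consider the block of integers $e^j\le n<e^{j+1}$.

In case (a), let $k$ be the least value of $k_n$ in the block. There is $\eps>0$ such that $\mu_k\ge(1+2\eps)j$ for large $j$. The probability that $1\notin\mathcal P_{k_n,n}$ for some $n$ in the block is at most
\[
P(V_k\le(1+\eps)j)+e^{j+1}e^{-(1+\eps)j}.
\]
In case (b), let $k$ be the greatest value of $k_n$ in the block, so that $\mu_k\le(1-2\eps)j$ for some $\eps\in(0,1/2)$ and all large $j$. The probability that $1\in\mathcal P_{k_n,n}$ for some $n$ in the block is at most
\[
P(V_k\ge(1-\eps)j)+\exp\big(-(e^j-1)e^{-(1-\eps)j}\big).
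\]
Both bounds are summable in $j$ by \eqref{eq:conc}, and the Borel--Cantelli lemma applies. \qed

\section{Proof of Theorem \ref{thm:2}}\label{sec:proof2}
Once $V_k/a_k\to1$ is established, \eqref{eq:trans} follows from \eqref{eq:T} and \eqref{eq:Tn}. (Along subsequences on which $k_n$ is bounded, use that each $V_k$ is finite.) For the convergence in $L^1$ it suffices to show that
\begin{equation}\label{eq:goal}
E(V_k/a_k-1)_+\to0\qquad\text{and}\qquad\liminf_{k\to\infty}\mu_k/a_k\ge1 .
\end{equation}
Constants denoted by $C$ do not depend on $k$ and may change from line to line.

\subsection{Preliminaries}
For $\xi\in[-\infty,\infty)^k$ let $v_k(\xi)=-\log P(G^k\succeq\xi)$. Taking $X_{1}=(\psi(G_j))_{j\ge1}$, we have
\[
V_k=v_k(w(G_1),\ldots,w(G_k)).
\]
Write $\|y\|_k^2=y^T\Sigma_k^{-1}y$ and $\mathbf 1=(1,\ldots,1)$. The first part of Lemma \ref{lem:v} gives
\begin{equation}\label{eq:shift}
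\sqrt{v_k(\xi+y)}\le\sqrt{v_k(\xi)}+\|y\|_k/\sqrt2,\qquad y\in\R^k .
\end{equation}
Recall that $(\inf f)I\le\Sigma_k\le(\sup f)I$. We use four published results.
\begin{enumerate}
\item \emph{\v Sid\'ak's inequality} \cite{Sidak}. For all $c_j>0$,
\[
P(|G_j|\le c_j\text{ for all }j\le k)\ge\prod_{j\le k}P(|G_j|\le c_j).
\]
\item \emph{Decoupling} \cite[Theorem 1]{CDP}. If a centred Gaussian vector $(W_j)$ has correlation matrix at most $pI$, then $P(W_j\in A_j\text{ for all }j)\le\prod_jP(W_j\in A_j)^{1/p}$ for all Borel sets $A_j$. If the correlation matrix is at least $pI$, with $p>0$, the reverse inequality holds.
\item \emph{Szeg\H o's theorem} \cite{GS}. Under \eqref{eq:spec}, $k^{-1}\log\det\Sigma_k\to\int_{-\pi}^\pi\log f\,d\lambda/2\pi$, and this limit is finite.
\item \emph{Adenstedt's theorem} \cite{Adenstedt}. Under \eqref{eq:spec},
\begin{equation}\label{eq:aden}
\|\mathbf 1\|_k^2=\Big(\min_{\nu\cdot\mathbf 1=1}\nu^T\Sigma_k\nu\Big)^{-1}\sim\kappa k^{1+\alpha}.
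\end{equation}
When $g$ is constant, the minimizing weights are beta-binomial probabilities. In particular, they are nonnegative.
\end{enumerate}
Finally, let $\chi$ have compact support and a Lipschitz derivative of order $N-1$. Summing by parts $N$ times gives
\begin{equation}\label{eq:fourier}
\Big|\sum_{j\in\mathbb Z}\chi(j/k)e^{ij\lambda}\Big|\le Ck(1+k|\lambda|)^{-N},\qquad|\lambda|\le\pi .
\end{equation}

\subsection{Proof of part (i)}\label{sec:long}
Put $R_k=\sqrt{2|\alpha|\log k}$ and fix a small $\eps>0$. For large $R'\le R$,
\[
m(R')\le m(R)\le m(R')+2\sqrt{R^2-R'^2}+C_F .
\]
Indeed, take $(t,s)$ as in the definition of $m(R)$. If $t\le R'$, replace $s$ by $\sqrt{R'^2-t^2}$. If $t>R'$, then $w(t)+s\le R'+2\sqrt{R^2-R'^2}$, and \eqref{eq:mR} applies. Hence, for large $k$,
\begin{equation}\label{eq:stable}
m((1\pm\eps)R_k)=(1+O(\sqrt\eps))\,m(R_k).
\end{equation}

\emph{Upper bound.} Let $R=(1+\eps)R_k$, $m'=m(R)+C_F+1$ and $z_j=(G_j-R)_+$. Then
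\[
c_j:=m'+z_j-w(G_j)\ge1+\sqrt{(R^2-G_j^2)_+}.
\]
For $G_j\le R$ this follows from the definition of $m(R)$ with $t=(G_j)_+$. For $G_j>R$ it follows from \eqref{eq:mR}. By \v Sid\'ak's inequality and the bound $-\log(1-x)\le2x$ on $[0,1/2]$,
\[
Ev_k(-c)\le2kP(Z_1^2+Z_2^2>R^2)=2ke^{-R^2/2}=o(k^{1+\alpha}),
\]
where $Z_1,Z_2$ are independent standard normal variables. Since $\inf f>0$, also $E\|z\|_k^2\le CE|z|^2\le Cke^{-R^2/2}$. Now \eqref{eq:shift} gives
\[
\sqrt{V_k}\le m'\|\mathbf 1\|_k/\sqrt2+\|z\|_k/\sqrt2+\sqrt{v_k(-c)} .
\]
The last two terms are $o(\sqrt{a_k})$ in $L^2$. By \eqref{eq:aden} and \eqref{eq:stable}, the first is $(1+O(\sqrt\eps))\sqrt{a_k}$. As $\eps$ is arbitrary, the first part of \eqref{eq:goal} follows.

\emph{A lower bound for a fixed wall.} Write $G=G'+G''$, with independent stationary Gaussian sequences of spectral densities $\min(f,M)$ and $(f-M)_+$. The constant $M$ is large, depending on $\eps$. In particular, $\tau=(\Var G_0')^{1/2}\ge1-\eps$. The correlation matrices of $G'$ are at most $pI$, where $p=M/\tau^2$.

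Let $q(u)=-\log(1-\Phi(u))$. For $u\in\R$ and $b,s\ge0$,
\begin{equation}\label{eq:q}
q(u)/p\ge b\tau(u+s)-C(1+s)e^{s^2/2}b^2 .
\end{equation}
If $b\le\varphi(s)/p$, this holds because $q$ is convex and nonnegative with $q'(-s)\ge\varphi(s)$, so that $q(u)\ge\varphi(s)(u+s)_+$. If $b>\varphi(s)/p$, use $q(u)/p\ge u_+^2/(2p)\ge b\tau u-pb^2/2$ and $b\tau s\le psb^2/\varphi(s)$.

Let $b\in[0,\infty)^k$ vanish wherever $\xi_j=-\infty$, with the convention $0\cdot(-\infty)=0$. Decoupling, applied conditionally on $G''$, gives
\[
e^{-v_k(\xi)}\le E\exp\Big(-\frac1p\sum_{j\le k}q\Big(\frac{\xi_j-G_j''}{\tau}\Big)\Big).
\]
Insert \eqref{eq:q} and use $E\exp(\sum_jb_jG_j'')\le\exp(b^T\Sigma_kb/2)$. This yields
\begin{equation}\label{eq:dual}
v_k(\xi)\ge\sum_{j\le k}b_j(\xi_j+\tau s)-\frac12b^T\Sigma_kb-C(1+s)e^{s^2/2}|b|^2 .
\end{equation}
The inequality is deterministic, so $b$ may be chosen after seeing the wall. We shall put its mass on the sites where the wall is high.

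\emph{Choice of the weights.} Take Adenstedt's weights for constant $g$ on $k'=\lfloor(1-\eps)k\rfloor$ sites, and let $\nu$ be their convolution with the uniform distribution on $\{0,\ldots,k-k'\}$. The Fourier transform of that uniform distribution is bounded by $1$, and it tends to zero uniformly outside every neighbourhood of $0$. Since $g$ is continuous, $\nu$ is a probability vector on $\{1,\ldots,k\}$ with
\begin{equation}\label{eq:nu}
\max_j\nu_j\le\frac1{\eps k},\qquad\nu^T\Sigma_k\nu\le\frac{1+o(1)}{\kappa((1-\eps)k)^{1+\alpha}} .
\end{equation}
Now let $R=(1-\eps)R_k$, and choose $t,s\ge0$ with $t^2+s^2\le R^2$ and $w(t)+s\ge m(R)-1$. Put
\[
\Lambda=\kappa k^{1+\alpha}m(R),\qquad b_j=\Lambda\nu_j\,\frac{\mathbf 1_{\{G_j\ge t\}}}{P(G_j\ge t\mid G_j'')} .
\]
Then $E(b\mid G'')=\Lambda\nu$, and $w(G_j)\ge w(t)$ whenever $b_j>0$.

For every $\eta>0$ we have $q(u)\le(1+\eta)u^2/2+C_\eta$ and $(t-y)^2\le(1+\eta)t^2+(1+1/\eta)y^2$. Take $\eta$ small and then $M$ large, so that $\Var G_0''$ is small. This gives
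\[
E\frac1{P(G_j\ge t\mid G_j'')}=E\exp q\Big(\frac{t-G_j''}\tau\Big)\le Ce^{(1+\eps)t^2/2},
\]
uniformly in $t$. Because $(1+\eps)(1-\eps)^2<1$, it follows that
\begin{equation}\label{eq:bsmall}
(1+s)e^{s^2/2}E|b|^2\le C(1+R)\frac{\Lambda^2}{k}\,k^{|\alpha|(1+\eps)(1-\eps)^2}=o(\Lambda).
\end{equation}
By the Schur product theorem, every positive integer entrywise power of the correlation matrix of $G'$ is at most $pI$. Given $G''$, expand $b_j$ in Hermite polynomials of $G_j'/\tau$. This shows that $\Cov(b\mid G'')$ is at most $p$ times its own diagonal part. As $\Sigma_k$ has unit diagonal,
\[
E\,b^T\Sigma_kb\le\Lambda^2\nu^T\Sigma_k\nu+pE|b|^2 .
\]
Take $\xi_j=w(G_j)$ in \eqref{eq:dual} and average. By \eqref{eq:nu} and \eqref{eq:bsmall}, for large $k$,
\begin{align*}
\mu_k&\ge\Lambda\big(m(R)-1-\eps R\big)-(1+O(\eps))\frac{\Lambda^2}{2\kappa k^{1+\alpha}}-o(\Lambda)\\
&\ge(1-O(\eps))\,\tfrac12\kappa k^{1+\alpha}m(R)^2 .
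\end{align*}
With \eqref{eq:stable}, this proves the second part of \eqref{eq:goal}. \qed

\subsection{Proof of part (ii)}
In this subsection $\alpha\ge0$, so $f$ is bounded and continuous. We first compare $\|\cdot\|_k^2$ with the energy. Let $\mathcal R$ be the set of finite real filters $r=(r_0,\ldots,r_d)$ with $|\hat r|^2f\le1$, where $\hat r(\lambda)=\sum_lr_le^{il\lambda}$.

\begin{lemma}\label{lem:energy}
For $r\in\mathcal R$ and $y\in\R^k$,
\begin{equation}\label{eq:filter}
\sum_{j=d+1}^k(r*y)_j^2\le\|y\|_k^2 .
\end{equation}
For every stationary square integrable sequence $Y$,
\begin{equation}\label{eq:energy}
\mathcal E(Y)=\sup_{r\in\mathcal R}E(r*Y)_0^2,\qquad\limsup_{k\to\infty}\frac1kE\|Y^k\|_k^2\le\mathcal E(Y).
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the matrix of the map $y\mapsto((r*y)_j)_{d<j\le k}$. The sequence $r*G$ has spectral density at most $1$, so $A\Sigma_kA^T\le I$. This is equivalent to \eqref{eq:filter}. By the Weierstrass and Fej\'er--Riesz theorems, each function $1/(f+\eps)$ is a uniform limit of functions $|\hat r|^2$ with $r\in\mathcal R$. This gives the first part of \eqref{eq:energy}.

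For the second part, write $\langle\cdot\rangle$ for the average over the circle. Then
\[
E\|Y^k\|_k^2=\int K_k\,d\rho_Y,\qquad K_k(\lambda)=\sup_Q\frac{|Q(\lambda)|^2}{\langle|Q|^2f\rangle},
\]
where $Q$ ranges over the nonzero sums $\sum_{j=1}^kc_je^{ij\lambda}$. By Fatou's lemma, it suffices to show that $K_k\le Ck/f$ and $\limsup_kK_k/k\le1/f$ at every point. Such estimates for Christoffel functions are classical (cf.\ \cite{MNT}), and here is a short proof.

Since $|Q|^2\le k\langle|Q|^2\rangle$, the arc $|\lambda|\le1/k$ carries at most a fraction $1/\pi$ of $\langle|Q|^2\rangle$. Hence $\langle|Q|^2\rangle\le Ck^\alpha\langle|Q|^2f\rangle$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[0,1]$, and let $D(\lambda)=\sum_j\chi(j/k)e^{ij\lambda}$. Then $Q(\lambda)=\langle Q\,D(\lambda-\cdot)\rangle$. By the Cauchy--Schwarz inequality, for every $\eta>0$,
\[
K_k(\lambda)\le(1+C\eta k^\alpha)\int_{-\pi}^\pi\frac{|D(\omega)|^2}{f(\lambda-\omega)+\eta}\frac{d\omega}{2\pi}.
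\]
Take $\eta=k^{-\alpha}$, and use \eqref{eq:fourier} with large $N$ together with
\[
f(\lambda)\le C\big(f(\lambda-\omega)+k^{-\alpha}\big)(1+k|\omega|)^\alpha .
\]
This gives $K_k\le Ck/f$. Next take $\eta=k^{-\alpha-1}$. If $f(\lambda)>0$, then \eqref{eq:fourier}, Parseval's identity and the continuity of $f$ give $\limsup_kK_k(\lambda)/k\le f(\lambda)^{-1}\int\chi^2$. The last integral can be made arbitrarily close to $1$.
\end{proof}

\begin{proposition}\label{prop:var}
If $\alpha\ge0$, then $\mu_k/k\to\gamma\in[0,\infty]$. If $\gamma<\infty$, then $V_k/k\to\gamma$ in $L^1$.
\end{proposition}

\begin{proof}
A law supported on $\{y\succeq\xi\}$ has relative entropy at least $v_k(\xi)$ with respect to $N(0,\Sigma_k)$. Thus every square integrable random vector $W\succeq\xi$ satisfies
\begin{equation}\label{eq:gibbs}
v_k(\xi)\le\frac12E\|W\|_k^2+\frac12\log\det(2\pi\Sigma_k)-h(W).
\end{equation}
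Equality holds when $W$ has the law $N(0,\Sigma_k)$ conditioned on $\{y\succeq\xi\}$.

\emph{Upper bound.} Let $Y$ be admissible with $I(Y)<\infty$, and apply \eqref{eq:gibbs} to the conditional law of $Y^k$ given $G$. The entropies $h_k(G)$ of these laws form an integrable subadditive process, and $G$ is ergodic. By Kingman's subadditive ergodic theorem, $h_k(G)/k\to\bar h(Y)$ in $L^1$.

Put $e_k=E(\|Y^k\|_k^2\mid G)$. By \eqref{eq:filter}, the ergodic theorem and the first part of \eqref{eq:energy}, $\liminf_ke_k/k\ge\mathcal E(Y)$ a.s. By the second part, $\limsup_kEe_k/k\le\mathcal E(Y)$. As $e_k\ge0$, it follows that $e_k/k\to\mathcal E(Y)$ in $L^1$. With Szeg\H o's theorem, we get
\begin{equation}\label{eq:upper}
E(V_k/k-I(Y))_+\to0 .
\end{equation}

\emph{Lower bound.} Suppose that $\mu_k/k\to\ell<\infty$ along a subsequence. We construct an admissible $Y$ with $I(Y)\le\ell$. Given $G$, let $W=W^{(k)}\in\R^k$ attain equality in \eqref{eq:gibbs} for $\xi_j=w(G_j)$. Then
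\begin{equation}\label{eq:exact}
\mu_k=\frac12E\|W\|_k^2+\frac12\log\det(2\pi\Sigma_k)-h(W\mid G).
\end{equation}
The entropy inequality gives
\[
\tfrac14E\|W\|_k^2\le\mu_k+\log E\exp\big(\tfrac14\|G^k\|_k^2\big)\le Ck,
\]
and hence $E|W|^2\le Ck$. Extend $W$ by $W_j=G_j$ outside $\{1,\ldots,k\}$, and shift the pair $(G,W)$ by an independent uniform element of $\{0,\ldots,k-1\}$. All coordinates of the shifted pair have uniformly bounded second moments. Along a further subsequence, it therefore converges in law to a stationary pair $(G,Y)$ with $EY_0^2<\infty$. The left-continuous version of $w$ has a closed epigraph and agrees with $w$ outside a countable set. So $Y$ is admissible.

By \eqref{eq:filter}, Fatou's lemma and the first part of \eqref{eq:energy},
\[
\mathcal E(Y)\le\liminf_k\frac1kE\|W\|_k^2 .
\]
To treat the entropy, fix $l$. There are $l$ offsets for dividing $\{1,\ldots,k\}$ into consecutive blocks of length $l$ and at most $2l$ singletons. Each singleton has conditional entropy at most $C\log k$. Subadditivity of entropy, averaged over the offsets, gives
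\[
h(W\mid G)\le\frac1l\sum_{u=0}^{k-l}h(W_{u+1},\ldots,W_{u+l}\mid G)+Cl\log k .
\]
For an integrable random vector $U\in\R^l$, we have $h(U\mid G)=l\log2+\sum_jE|U_j|-H$. Here $H$ is the relative entropy of the law of $(G,U)$ with respect to the product of the law of $G$ and $l$ standard Laplace laws. Hence, when the law of $G$ is fixed, $h(U\mid G)$ is concave in the joint law, and it is upper semicontinuous under weak convergence with bounded second moments. The mixture of the shifts by $u=0,\ldots,k-l$ has the same limit $(G,Y)$. It follows that
\[
\limsup_k\frac{h(W\mid G)}k\le\frac{h(Y^l\mid G)}l .
\]
Let $l\to\infty$. Now \eqref{eq:exact} gives $I(Y)\le\ell$. Therefore $\liminf_k\mu_k/k\ge\gamma$, and together with \eqref{eq:upper} this proves the proposition.
\end{proof}

The two decoupling inequalities give $k\gamma_F/\max f\le\mu_k\le k\gamma_F/\min f$. Hence $\gamma>0$, and $\gamma<\infty$ if $\alpha=0$. The next lemma completes the proof of part (ii). An atom leaves room between $G$ and the wall at a positive fraction of the sites. The construction spreads this room over all sites, while using low frequencies only rarely.

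\begin{lemma}
If $\alpha>0$ and $F$ has an atom, then $\gamma<\infty$.
\end{lemma}

\begin{proof}
The function $\psi$ is constant on some interval. A tent function $u$ supported in this interval is bounded and $1$-Lipschitz, and satisfies $0\le u(x)\le x-w(x)$. Put $2\beta=Eu(G_0)>0$.

Let $L$ be a large constant. For $i\ge1$, let $J_i$ be the filter whose Fourier transform is $1$ for $|\lambda|\le L^{-i}$, is $0$ for $|\lambda|\ge2L^{-i}$, and is linear in between. This trapezoid is twice a triangle of height one minus another such triangle. Triangles have nonnegative Fourier coefficients. Consequently,
\[
\sum_jJ_i(j)=1,\qquad\|J_i\|_{\ell^1}\le3,\qquad\|J_i\|_{\ell^2}^2\le L^{-i}.
\]
Define bounded stationary sequences by
\[
d_0(j)=2\beta-u(G_j),\qquad d_i=(J_i*d_{i-1}-\beta2^{-i})_+ .
\]
As a function of $G$, the variable $(J_i*d_{i-1})(0)$ is $3^{i-1}L^{-i/2}$-Lipschitz with respect to perturbations in $\ell^2$. By Gaussian concentration, it exceeds its mean $Ed_{i-1}(0)$ by more than $x$ with probability at most $\exp(-x^2/(2s_i^2))$, where $s_i^2=(9/L)^i\max f$.

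Choose $L>36$ so large that $\sqrt2s_i\le\beta2^{-i-2}$ for all $i\ge1$. If $Ed_{i-1}(0)\le\beta2^{-i-1}$, then integration of the tail bound gives
\begin{equation}\label{eq:di}
Ed_i(0)^2\le2s_i^2\exp\left(-\frac{\beta^24^{-i-1}}{2s_i^2}\right),
\end{equation}
and in particular $Ed_i(0)\le\beta2^{-i-2}$. Since $Ed_0(0)=0$, \eqref{eq:di} holds for all $i\ge1$ by induction. Its right side decays doubly exponentially in $i$.

The series
\[
z=\sum_{i\ge1}(d_{i-1}-J_i*d_{i-1})
\]
thus converges in $L^2$ at each site. The spectrum of its $i$th term lies in $|\lambda|\ge L^{-i}$, so that term has energy at most $CL^{i\alpha}Ed_{i-1}(0)^2$. By the first part of \eqref{eq:energy}, $\mathcal E^{1/2}$ is countably subadditive. Hence $\mathcal E(z)<\infty$. Also, $J_i*d_{i-1}\le d_i+\beta2^{-i}$, and telescoping gives
\[
z_j\ge d_0(j)-\beta=\beta-u(G_j).
\]
Let $(U_j)$ be iid uniform on $[-1,1]$ and independent of $G$. Fix an integer $N\ge\alpha/2$ and put
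\[
Y_j=G_j+z_j+\beta2^{-N}\sum_{l=0}^N(-1)^l\binom NlU_{j-l}.
\]
Then $Y_j\ge G_j-u(G_j)\ge w(G_j)$, so $Y$ is admissible. Each of its three parts has finite energy. Given $G$ and $(U_j)_{j\le0}$, the vector $Y^l$ is a triangular affine image of $(U_1,\ldots,U_l)$. Therefore $\bar h(Y)\ge\log(\beta2^{1-N})$, and $I(Y)<\infty$.
\end{proof}

\subsection{Proof of part (iii)}
By \eqref{eq:sizes}, $\mu_k=\theta_k+O(k)$ and $\sigma_k^2\le2\mu_k$. It therefore suffices to prove that $\theta_k=\frac\alpha2k\log k+O(k)$.

Let $t=k^{-\alpha/2}$. The orthant contains $t\mathbf 1+[-t,t]^k$. By the symmetry of the cube and \v Sid\'ak's inequality,
\[
e^{-\theta_k}\ge e^{-t^2\|\mathbf 1\|_k^2/2}P(G^k\in[-t,t]^k)\ge e^{-t^2\|\mathbf 1\|_k^2/2}(t/C)^k .
\]
With \eqref{eq:aden}, this gives $\theta_k\le\frac\alpha2k\log k+Ck$.

For the converse, let $b$ have positive entries. Insert $\|y\|_k^2/2\ge b\cdot y-b^T\Sigma_kb/2$ into the density of $G^k$ and integrate over the orthant. The result is
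\[
\theta_k\ge\sum_{j\le k}\log b_j-\frac12b^T\Sigma_kb+\frac12\log\det(2\pi\Sigma_k).
\]
Fix an integer $N>(1+\alpha)/2$, let $\chi(x)=(x(1-x))_+^N$, and take $b_j=k^{\alpha/2}\chi(j/(k+1))$. The first term is then $\frac\alpha2k\log k+O(k)$. By \eqref{eq:fourier},
\[
b^T\Sigma_kb\le Ck^{\alpha+2}\int_{-\pi}^\pi|\lambda|^\alpha(1+k|\lambda|)^{-2N}d\lambda\le Ck .
\]
The last term is $O(k)$ by Szeg\H o's theorem. This completes the proof of Theorem \ref{thm:2}. \qed

\begin{thebibliography}{99}

\bibitem{JZ} R. Jacobovic and O. Zuk. A phase transition for the probability of being a maximum among random vectors with general iid coordinates. \emph{Statistics \& Probability Letters}, 199:109847, 2023.

\bibitem{Hwang} H.-K. Hwang. Phase changes in random recursive structures and algorithms. In \emph{Probability, Finance and Insurance}, pages 82--97. World Scientific, 2004.

\bibitem{Gnedin} A. V. Gnedin. Records from a multivariate normal sample. \emph{Statistics \& Probability Letters}, 39:11--15, 1998.

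\bibitem{FS} J. A. Fill and A. Sun. On the probability of a Pareto record. arXiv:2402.17220, 2024.

\bibitem{IJ} A. Ilienko and B. Jin. Pareto points in growing dimensions. arXiv:2603.18698, 2026.

\bibitem{BIJM} C. Bhattacharjee, A. Ilienko, B. Jin and I. Molchanov. From Gaussian to stable and back: Non-Pareto points in growing dimension. arXiv:2611.01096, 2026.

\bibitem{DK} A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. \emph{IEEE Transactions on Information Theory}, 48:1590--1615, 2002.

\bibitem{DM} A. Dembo and S. Mukherjee. Persistence of Gaussian processes: non-summable correlations. \emph{Probability Theory and Related Fields}, 169:1007--1039, 2017.

\bibitem{FFN} N. Feldheim, O. Feldheim and S. Nitzan. Persistence of Gaussian stationary processes: a spectral perspective. \emph{The Annals of Probability}, 49:1067--1096, 2021.

\bibitem{FFM} N. Feldheim, O. Feldheim and S. Mukherjee. Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820, 2021.

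\bibitem{BDZ} E. Bolthausen, J.-D. Deuschel and O. Zeitouni. Entropic repulsion of the lattice free field. \emph{Communications in Mathematical Physics}, 170:417--443, 1995.

\bibitem{FFMu} N. Feldheim, O. Feldheim and S. Muirhead. Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. Preprint.

\bibitem{BG} D. Bertacchi and G. Giacomin. Enhanced interface repulsion from quenched hard-wall randomness. \emph{Probability Theory and Related Fields}, 124:487--516, 2002.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan. Large deviations for stationary Gaussian processes. \emph{Communications in Mathematical Physics}, 97:187--210, 1985.

\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143:1--40, 2009.

\bibitem{GNP} L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{The Annals of Applied Probability}, 27:1--47, 2017.

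\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3:224--294, 2014.

\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{Sidak} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62:626--633, 1967.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280:643--689, 2015.

\bibitem{GS} U. Grenander and G. Szeg\H o. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem{Adenstedt} R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. \emph{The Annals of Statistics}, 2:1095--1107, 1974.

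\bibitem{MNT} A. M\'at\'e, P. Nevai and V. Totik. Szeg\H o's extremum problem on the unit circle. \emph{Annals of Mathematics}, 134:433--453, 1991.

\end{thebibliography}

\end{document}
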